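# Correcting nonignorable nonresponse bias using callback data without a census

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callback data can correct nonignorable nonresponse when the effect of the outcome on response is stable across two calls. If covariates are missing along with the outcome, existing nonparametric results either require their effects to be stable too, or take their joint distribution from a census. We ask how much of the census is needed, and give a necessary and sufficient condition. When voting raises the odds of response in every stratum, the census must cover the covariates that modify this effect, and no others. If the effect is constant and nonzero, no census is needed, however the covariates otherwise affect voting and response at each call. For binary outcomes we derive a closed formula for turnout and an efficient estimator that is consistent under four combinations of working models. We also determine the minimax cost of having no census, which grows as nonresponse approaches ignorability.

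## 1 Introduction

A person who ignores an election survey withholds everything on the questionnaire: turnout, age, education, party. Some of these variables have a known population distribution. Those most relevant to politics often do not.

Callback records offer a way to adjust for such nonresponse. Alho (1990) proposed logistic response models with slopes shared across calls, an approach developed by Kim and Im (2014), Qin and Follmann (2014), Guan et al. (2018) and Wang et al. (2026). Miao et al. (2025) proved nonparametric identification under *stableness of resistance* (SOR), which equates the odds ratio functions of the first two calls. Their assumption must cover every variable that goes missing. Li et al. (2025) require stableness only for the outcome, and compensate by taking the joint distribution of the missing covariates from a census.

A separate literature identifies nonignorable models from auxiliary margins without callbacks (Chang and Kott, 2008; Sadinle and Reiter, 2019; Akande et al., 2021). There, roughly speaking, each additional parameter of the response model uses up another known margin.

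This article determines which census information the SOR model requires. The main effects of covariates turn out to require none, even when they are nonparametric and differ between calls. Margins are needed only for interactions between covariates and the outcome, and only for one pair of outcome values. Theorem 1 gives the exact condition, with the full-census result of Li et al. (2025) as a special case. Theorem 2 gives an efficient estimator that, unlike their doubly robust one, can tolerate an incorrect first-call propensity model. Theorem 3 quantifies the precision that a census buys. Proofs are in the Supplementary Material.

## 2 The census in the ANES 2020 NRFU study

Li et al. (2025) analyze the Non-Response Follow-Up (NRFU) study of the American National Election Studies, a mail survey with two contact stages. They calibrate to a 72-cell table of race, ethnicity, gender, age and education. Their main model lets covariate effects vary by call, and gives voting a constant log odds ratio, estimated at 1.61.

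Their analysis of Trump's vote share meets an obstacle. Bailey (2025) found nonignorable nonresponse in Trump approval only after stratifying by party and region. Li et al. could not do the same, because they had no census distribution for these variables. The examples below return to both analyses.

## 3 Methodology

### 3.1 Model assumptions and identification

Let $X$ denote the covariates and $Y$ the outcome. Let $R_k=1$ if a unit has responded by call $k$, with $R_0=0$, and let $S_k=R_k-R_{k-1}$ indicate response at call $k$. We observe $n$ independent copies of $(S_1,S_2,R_2X,R_2Y)$. Their law is determined by
$$g_k(x,y)=f(x,y,S_k=1),\qquad k=1,2,$$
where $f$ denotes a density with respect to a product measure. The response propensities are $\pi_k(x,y)=P(R_k=1\mid R_{k-1}=0,x,y)$.

**Assumption 1 (Stableness of resistance).** For $k=1,2$, we have $0<\pi_k<1$ and
$$\operatorname{logit}\pi_k(x,y)=A_k(x)+\Gamma(x,y),$$
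with $A_1,A_2$ unrestricted.

**Assumption 2 (One modeled contrast).** Two outcome values, labeled 0 and 1, have positive probability given $X$. The contrast $\gamma(x)=\Gamma(x,1)-\Gamma(x,0)$ lies in a given linear space $\mathcal G$ of bounded functions.

We normalize $\Gamma(x,0)=0$. At outcome values other than 0 and 1, $\Gamma$ remains unrestricted.

The census supplies $E\{v(X)\}$ for all $v$ in a linear space $\mathcal V$ of bounded functions that contains the constants. Thus $\mathcal V=\{\text{constants}\}$ means that there is no census. A covariate observed for everyone is handled by adding its functions to $\mathcal V$. We call a law *identified* if no other law satisfying Assumptions 1 and 2 has the same $g_1,g_2$ and the same census moments.

Our starting point is the identity in Proposition 1 of Miao et al. (2025):
$$r(x,y):=\frac{g_1(x,y)}{g_2(x,y)}=o(x,y)+c(x),\qquad o=\frac{\pi_1}{1-\pi_1},\quad c=e^{A_1-A_2}.\tag{1}$$
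Respondents reveal the sum $r$, but not how it splits into $o$ and $c$. Changing the split in stratum $x$ changes both the size of that stratum and its contrast $\gamma(x)$, in linked directions. A model for the contrast can therefore replace knowledge of the stratum sizes.

Let $\mathcal V^\perp$ be the set of integrable $\eta$ on the support of $X$ with $\int v\eta\,dx=0$ for all $v\in\mathcal V$. Put $\operatorname{sign}0=0$.

**Theorem 1.** *Fix $\gamma\in\mathcal G$, and consider the condition*

> **(C)** *If $\delta\in\mathcal G$ and $\eta\in\mathcal V^\perp$ satisfy $\operatorname{sign}\delta=\operatorname{sign}\gamma\cdot\operatorname{sign}\eta$ almost everywhere, then $\eta=0$ almost everywhere.*

*(i) If (C) holds, every law of $(X,Y,R_1,R_2)$ that satisfies Assumptions 1 and 2 with contrast $\gamma$ is identified.*

*(ii) If (C) fails and $X,Y$ take finitely many values, there is such a law at which even $P(Y=1)$ is not identified.*

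Condition (C) involves the truth only through $\operatorname{sign}\gamma(x)$. By (1), this is the sign of $r(x,1)-r(x,0)$, so the condition can be checked from the observed-data distribution. Criteria of this form are known for the injectivity of generalized polynomial maps (Müller et al., 2016). A full census makes $\mathcal V^\perp=\{0\}$, which gives the result of Li et al. (2025). Far less is often enough.

**Corollary 1.** *If $\mathcal G\subseteq\mathcal V$, every law whose contrast is almost surely positive, or almost surely negative, is identified. In particular, if the contrast is modeled as constant and is nonzero, the joint law of outcome, covariates and response is identified with no census.*

**Corollary 2.** *Let $Y$ take finitely many values, and let $X=(X_1,\dots,X_p)$ range over a finite product set with at least two levels per coordinate. Let $\mathcal G$ consist of the sums $\sum_{J\in\mathcal H}\gamma_J(x_J)$, and let the census give the marginal tables of $X_L$ for $L\in\mathcal K$. Here $\mathcal H$ and $\mathcal K$ are families of subsets of $\{1,\dots,p\}$, each containing the empty set. Then all laws with positive contrast are identified if and only if every $J\in\mathcal H$ is contained in some $L\in\mathcal K$.*

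In short, the census must tabulate the effect modifiers. Confounders that are not modifiers need no table.

**Example 1 (Turnout).** If $\gamma\ne0$, the main model of Li et al. (2025) is identified without any of the 72 census cells. This remains true when its linear covariate effects are replaced by arbitrary functions, and when party is added as a covariate. Their extended model, in which the contrast varies with gender, needs only the population share of men.

**Example 2 (Vote choice).** Let $Y$ distinguish nonvoters ($Y=0$), voters for other candidates ($Y=1$) and Trump voters ($Y=2$). Suppose that $\Gamma(x,1)$ is a nonzero constant. Then Trump's share is identified with no census. The function $\Gamma(x,2)$ may vary arbitrarily with party and region, and may change sign.

**Example 3 (An unstable outcome).** The variable called $Y$ need not be the outcome of interest. Let $Y$ indicate age 60 or above, and put voting in $X$. If the effect of $Y$ is stable, constant and nonzero, then turnout is identified even though the effect of voting changes arbitrarily between calls.

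The sign requirement in Corollary 1 cannot be dropped. If $\gamma=0$, condition (C) says that $\mathcal V^\perp=\{0\}$, so the whole census is needed. Sign changes matter as well. On $\{-1,1\}^2$, take $\mathcal G=\mathcal V=\operatorname{span}(1,x_1,x_2)$ and $\gamma=x_1$. The pair $\delta=x_2$, $\eta=x_1x_2$ violates (C).

A third stable call removes the need for a contrast model altogether.

**Proposition 1.** *Suppose that Assumption 1 holds for $k=1,2,3$, that both 0 and 1 have positive probability given $X$, and that $\gamma(X)\ne0$ almost surely. Then the full-data law is determined by the law of $(X,Y,S_1,S_2,S_3)$ among respondents. Neither a census nor the response rate is needed.*

This has a counterpart in change-in-ratio methods, which estimate the size of an animal population from shifts in its composition after removals (Udevitz and Pollock, 1991).

### 3.2 Estimation methods

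We return to two calls and take $Y$ binary. Let $\gamma(x)=\beta^{\rm T}u(x)>0$, where $u$ is bounded and includes the constant 1, and $E(uu^{\rm T})$ is nonsingular. The only census input is $\bar u=E\{u(X)\}$. The target is $\theta=E\{m(X,Y)\}$ for a bounded function $m$.

#### 3.2.1 Inverse probability weighting

Two functions of the observed law are
$$\kappa(x)=\frac1{r(x,1)-r(x,0)},\qquad \xi(x)=\kappa(x)\,r(x,0).$$
By (1), $\kappa=e^{-A_1}/(e^\gamma-1)$ and $\xi=(1+e^{-A_2})/(e^\gamma-1)$. Given $\gamma$, they reparametrize the two baseline propensities.

Put $\omega_0(t)=e^t-1$ and $\omega_1(t)=1-e^{-t}$. Then $1/o(x,y)=\kappa(x)\omega_y\{\gamma(x)\}$. Hence, at the true $\beta$ and for any bounded $\phi$,
$$E\{\phi(X,Y)\}=\Psi_\phi(\beta):=E\big[S_1\phi(X,Y)\{1+\kappa(X)\,\omega_Y(\beta^{\rm T}u(X))\}\big].\tag{2}$$
The Jacobian of $\Psi_u$ is
$$J(\beta)=E\{S_1\kappa\,\omega_Y'(\beta^{\rm T}u)\,uu^{\rm T}\},$$
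which is positive definite everywhere. So $\beta$ is the unique root of $\Psi_u(\beta)=\bar u$, and $\theta=\Psi_m(\beta)$.

With no census, $u=1$. Write $N=P(R_1=0)$ and $\mu_y=E\{S_1\kappa(X)I(Y=y)\}$. The equation for $\gamma$ becomes
$$\mu_0(e^\gamma-1)+\mu_1(1-e^{-\gamma})=N.\tag{3}$$
Its second term is $P(R_1=0,Y=1)$. Solving this quadratic in $e^\gamma$ gives turnout in closed form:
$$E(Y)=E(S_1Y)+\tfrac12\Big\{N+\mu_0+\mu_1-\sqrt{(N+\mu_0+\mu_1)^2-4N\mu_1}\Big\}.\tag{4}$$
Replacing $\phi$ in (2) by a covariate indicator recovers the covariate distribution.

#### 3.2.2 Multiply robust estimation

The definitions of $\kappa$ and $\xi$ give $\kappa r=\xi+y$, that is,
$$E(\varepsilon\mid X,Y)=0,\qquad \varepsilon=S_1\kappa(X)-S_2\{\xi(X)+Y\}.\tag{5}$$
Thus the outcome acts as an instrument for the nonresponse in its own covariates. We adapt the idea behind multiply robust Wald estimation (Wang and Tchetgen Tchetgen, 2018; see also Rotnitzky et al., 2021).

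Let $f_k(y\mid x)=f(y\mid x,S_k=1)$ and $p_k(x)=f_k(1\mid x)$, and collect $\nu=(\kappa,\xi,p_1,p_2)$. Define
$$Q_y(\nu)=\frac{f_1(y\mid X)\,S_2(\xi+Y)(Y-p_2)-f_2(y\mid X)\,S_1\kappa\,(Y-p_1)}{p_1-p_2},$$
$$T(\phi;\beta,\nu)=S_1\phi(X,Y)+\sum_{y=0}^1Q_y(\nu)\,\omega_y(\beta^{\rm T}u)\,\phi(X,y).$$
Both vanish for nonrespondents.

Let $\mathbb P_n$ denote the sample mean. Estimate $\nu$ by cross-fitting with a fixed number of folds (Chernozhukov et al., 2018). Then define $\hat\beta$ and $\hat\theta$ by
$$\mathbb P_nT(u;\hat\beta,\hat\nu)=\bar u,\qquad \hat\theta=\mathbb P_nT(m;\hat\beta,\hat\nu).\tag{6}$$
The root is sought in a compact convex set $B$ with the true value $\beta_0$ in its interior. Below, $\|\cdot\|$ is the $L_2$ norm under the law of $X$.

**Theorem 2.** *Suppose that $\pi_1$, $\pi_2$ and $P(Y=1\mid X)$ are bounded away from 0 and 1, and that $\gamma(X)$ is bounded away from 0. Suppose that $\hat\nu$ and $1/|\hat p_1-\hat p_2|$ are uniformly bounded, and that $\|\hat\nu-\nu^*\|\to0$ in probability for some $\nu^*$.*

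*(i) Suppose that $\kappa^*=\kappa$ or $p_1^*=p_1$, and that $\xi^*=\xi$ or $p_2^*=p_2$. Then with probability tending to one, (6) has a unique root in $B$, and $(\hat\beta,\hat\theta)$ is consistent.*

*(ii) Suppose that $\nu^*=\nu$ and*
$$\|\hat\kappa-\kappa\|\,\|\hat p_1-p_1\|+\|\hat\xi-\xi\|\,\|\hat p_2-p_2\|=o_p(n^{-1/2}).$$
*Then $\hat\theta-\theta=\mathbb P_n\varphi+o_p(n^{-1/2})$, where*
$$\varphi=T(m;\beta_0,\nu)-\theta-b^{\rm T}\{T(u;\beta_0,\nu)-\bar u\},\qquad b=J(\beta_0)^{-1}\nabla\Psi_m(\beta_0).$$
*Moreover, $\varphi$ is the efficient influence function in this model.*

For each call, then, it suffices to model either the propensity or the respondents' outcomes correctly. The pairs $(\kappa,\xi)$ and $(\kappa,p_2)$ correspond to the two cases covered by the doubly robust estimator of Li et al. (2025). The pairs $(p_1,\xi)$ and $(p_1,p_2)$ are additional. Their estimator, on the other hand, also applies at $\gamma=0$ and to nonbinary outcomes.

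With parametric working models, fit $p_k$ among the respondents to call $k$. Then fit $\kappa$ and $\xi$ by solving
$$\mathbb P_n\{V_1(X)(Y-\hat p_2)\varepsilon\}=0,\qquad \mathbb P_n\{V_2(X)(Y-\hat p_1)\varepsilon\}=0,$$
for chosen vector functions $V_1,V_2$. By (5), the first equation is unbiased at the true $\kappa$ if either $\xi$ or $p_2$ is correct. The second is unbiased at the true $\xi$ if either $\kappa$ or $p_1$ is correct. The four functions are not variation independent, since $p_1$ and $p_2$ determine $\xi$.

#### 3.2.3 The cost of having no census

Identification without a census fails at $\gamma=0$, so precision must deteriorate nearby. Bücker (2026) studies a related problem for weak shadow variables. Here the rate can be found exactly.

Fix $\ell\ge2$ and $0<\epsilon\le1/(16\ell)$. Let $\mathcal P(\gamma_0)$ contain the laws satisfying Assumption 1 in which:

- $X$ has $\ell$ levels and $Y$ is binary;
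- $f(x,y)\ge\epsilon$ and $\epsilon\le\pi_k\le1-\epsilon$;
- the contrast is constant and at least $\gamma_0$.

**Theorem 3.** *With no census, uniformly in $n\ge1$ and $0<\gamma_0\le1$,*
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P(\gamma_0)}E|\tilde\theta-E(Y)|\asymp\min\Big\{1,\frac1{\gamma_0\sqrt n}\Big\}.$$
*The sample version of (4) attains this rate. If $f(X)$ is known, the minimax risk is $O(n^{-1/2})$ uniformly in $\gamma_0$. All constants depend only on $\ell$ and $\epsilon$.*

## 4 Numerical illustration

Table 1 shows a constructed population of 10,000 people with turnout 0.520. Voting triples the odds of response at both calls. Party affects response at the first call but not at the second. The analyst sees only the two middle columns and the population total.

**Table 1.** A population with a covariate that no census records.

| Party, outcome | Call 1 | Call 2 | Never responds (hidden) |
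|---|---:|---:|---:|
| A, nonvoter | 200 | 150 | 450 |
| A, voter | 1,600 | 800 | 800 |
| B, nonvoter | 400 | 900 | 2,700 |
| B, voter | 500 | 750 | 750 |

The visible counts give $\kappa(A)=3/2$ and $\kappa(B)=9/2$. Hence $\mu_0=0.210$, $\mu_1=0.465$ and $N=0.730$. Equation (3) returns $e^\gamma=3$, and (4) returns turnout 0.520. Equation (2) recovers the 60% share of party B, which makes up only 48% of respondents. For a sample of size 10,000 from this law, Theorem 2 gives an asymptotic standard error of 0.028.

The earlier approaches available without a census miss the target. The complete-case mean is 0.689. Applying SOR with party omitted gives 0.442, and imposing SOR on party and voting jointly gives 0.468.

## 5 Discussion

Under stableness of resistance, nonignorability carries information. Once one outcome contrast is modeled and has a fixed sign, the differences between early and late respondents determine who the nonrespondents are, including on variables that no census measures. Census cells that are not needed for identification can then be used to check the model.

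The contrast model is a substantive assumption. Theorem 1 states exactly what census information is required as it is relaxed. Theorem 3 shows that a census remains valuable when the contrast is small, and Wald intervals should not be trusted unless $\gamma\sqrt n$ is large.

Identification was established for general outcomes, but the estimation theory requires a binary stable variable and independent sampling. We have not reanalyzed the NRFU microdata. Doing so with survey weights, and with party among the covariates, is the natural next step.

# Supplementary Material

## S1 Proofs of the identification results

### S1.1 A representation of the model

Let $o_k=\pi_k/(1-\pi_k)$, so that $o=o_1$. Assumption 1 says that $c=o_1/o_2$ depends only on $x$. Since $g_1=f\pi_1$ and $g_2=f(1-\pi_1)\pi_2$,
$$r=o_1(1+1/o_2)=o+c,\qquad f(x,y)=g_1(1+1/o).\tag{S.1}$$
The first equality is (1).

Conversely, take positive functions $g_1(x,y)$, $o(x,y)$ and $c(x)$ such that $g_1(1+1/o)$ integrates to one. Use this as $f(x,y)$, and give the two calls the odds $o$ and $o/c$. The resulting law satisfies Assumption 1, and its observed densities are $g_1$ and $g_1/(o+c)$.

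Now let two laws satisfy Assumption 1 and share $g_1,g_2$. Mark the second by primes. They have the same support, namely that of $g_1$. By (S.1), $o'=o-\tau$, where $\tau=c'-c$ is a function of $x$. Therefore
$$f'(x,y)-f(x,y)=\frac{\tau(x)\,g_1(x,y)}{o(x,y)\,o'(x,y)},\tag{S.2}$$
$$e^{\gamma'(x)}-e^{\gamma(x)}=\frac{\tau(x)\{e^{\gamma(x)}-1\}}{o'(x,0)}.\tag{S.3}$$
For (S.3), use $e^{\gamma'}=\{e^\gamma o(x,0)-\tau\}/\{o(x,0)-\tau\}$.

### S1.2 Proof of Theorem 1

(i) Suppose that the two laws also satisfy Assumption 2 and have the same census moments. Then $\delta=\gamma'-\gamma$ lies in $\mathcal G$, and $\eta(x)=f'(x)-f(x)$ lies in $\mathcal V^\perp$.

Integrating (S.2) over $y$ gives $\operatorname{sign}\eta=\operatorname{sign}\tau$. Equation (S.3) gives $\operatorname{sign}\delta=\operatorname{sign}\gamma\cdot\operatorname{sign}\tau$. Condition (C) now forces $\eta=0$, and so $\tau=0$. The two laws have the same $(g_1,o,c)$ and hence coincide.

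(ii) Let $(\delta,\eta)$ violate (C). Since $\delta$ vanishes wherever $\gamma$ does and $X$ takes finitely many values, we can choose $a>0$ so small that $\gamma'=\gamma+a\delta$ has the same signs as $\gamma$. Define
$$\tau=\begin{cases}1-\dfrac{e^\gamma-1}{e^{\gamma'}-1},&\gamma\ne0,\\[2mm] \tfrac12\operatorname{sign}\eta,&\gamma=0,\end{cases}$$
so that $\tau<1$. Put $o(x,1)=e^{\gamma(x)}$ and $o(x,y)=1$ for $y\ne1$. Put $c=1+|\tau|$, $o'=o-\tau$ and $c'=c+\tau$.

Then $o'(x,1)=e^{\gamma'}(1-\tau)$, and $o'(x,y)=1-\tau$ for $y\ne1$. So $o'$ and $c'$ are positive, and $o'$ has contrast $\gamma'\in\mathcal G$. Moreover $\operatorname{sign}\tau=\operatorname{sign}\eta$. This follows from (S.3) where $\gamma\neq0$, and from the definition elsewhere.

Choose positive probability vectors $q(\cdot\mid x)$ with $q(1\mid x)=\frac12+\frac14\operatorname{sign}\eta(x)$. Set
$$g_1(x,y)=\begin{cases}\lambda\,q(y\mid x)\,o(x,y)\,o'(x,y)\,\eta(x)/\tau(x),&\eta(x)\ne0,\\ \lambda,&\eta(x)=0,\end{cases}$$
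with $\lambda>0$ chosen so that $f=g_1(1+1/o)$ sums to one. For $f'=g_1(1+1/o')$, the calculation in (S.2) gives
$$f'(x,y)-f(x,y)=\lambda\,\eta(x)\,q(y\mid x).$$

Since $\eta\in\mathcal V^\perp$ and $1\in\mathcal V$, the function $f'$ sums to one and has the same census moments as $f$. By Section S1.1, the triples $(g_1,o,c)$ and $(g_1,o',c')$ define two laws in the model with the same $g_1,g_2$. Their values of $P(Y=1)$ differ by $\frac\lambda4\sum_x|\eta(x)|>0$. ∎

### S1.3 Proof of Corollaries 1 and 2

Suppose that $\gamma$ has one strict sign and that $\mathcal G\subseteq\mathcal V$. For a pair $(\delta,\eta)$ as in (C), the product $\delta\eta$ has one sign, and it is nonzero wherever $\eta$ is nonzero. But $\int\delta\eta\,dx=0$, because $\delta\in\mathcal V$. Hence $\eta=0$. This proves Corollary 1 and the sufficiency in Corollary 2.

For necessity, let $J\in\mathcal H$ be contained in no $L\in\mathcal K$. Choose nonzero functions $\chi_j(x_j)$ that sum to zero, and put $\delta=\eta=\prod_{j\in J}\chi_j(x_j)$. Then $\delta\in\mathcal G$. For each $L\in\mathcal K$, summing over a coordinate in $J\setminus L$ shows that $\eta$ is orthogonal to all functions of $x_L$. Thus $\eta\in\mathcal V^\perp$, and (C) fails for every positive $\gamma$. Theorem 1(ii) completes the proof. ∎

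### S1.4 Proof of Proposition 1

Put $r_k=g_k/g_{k+1}$ and $c_k=o_k/o_{k+1}$ for $k=1,2$. As in (S.1), $r_k=o_k+c_k$, with $c_k$ free of $y$. Since $o_1=c_1o_2$,
$$c_1(x)=\frac{r_1(x,1)-r_1(x,0)}{r_2(x,1)-r_2(x,0)}.$$
The denominator equals $o_2(x,0)\{e^{\gamma(x)}-1\}$, which is nonzero.

The law among respondents gives $g_1,g_2,g_3$ up to a common factor. It therefore determines $r_1$, $r_2$, $c_1$ and $o_1=r_1-c_1$. Normalizing $f=g_1(1+1/o_1)$ fixes the factor. The remaining propensities then follow from $g_2$ and $g_3$. ∎

## S2 Proof of Theorem 2

**The bias identity.** Let $\rho_k=P(S_k=1\mid X)$, and let $\tilde\nu$ be any working value with $\tilde p_1\ne\tilde p_2$. By (5),
$$E\{S_2(\tilde\xi+Y)(Y-\tilde p_2)\mid X\}=\rho_1\kappa(p_1-\tilde p_2)+\rho_2(\tilde\xi-\xi)(p_2-\tilde p_2).$$
Direct calculation gives
$$E\{S_1\tilde\kappa(Y-\tilde p_1)\mid X\}=\rho_1\kappa(p_1-\tilde p_1)+\rho_1(\tilde\kappa-\kappa)(p_1-\tilde p_1).$$
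For $y=0,1$, we also have
$$\tilde f_1(y)(p_1-\tilde p_2)-\tilde f_2(y)(p_1-\tilde p_1)=(\tilde p_1-\tilde p_2)f_1(y).$$
Combining these three identities,
$$E\{Q_y(\tilde\nu)\mid X\}=\rho_1\kappa f_1(y)+\frac{\tilde f_2(y)\rho_1(\tilde\kappa-\kappa)(\tilde p_1-p_1)-\tilde f_1(y)\rho_2(\tilde\xi-\xi)(\tilde p_2-p_2)}{\tilde p_1-\tilde p_2}.\tag{S.4}$$
The first term equals $E\{S_1\kappa I(Y=y)\mid X\}$. Under the boundedness conditions, the Cauchy–Schwarz inequality therefore gives, uniformly on $B$,
$$|ET(\phi;\beta,\tilde\nu)-\Psi_\phi(\beta)|\le C\big(\|\tilde\kappa-\kappa\|\|\tilde p_1-p_1\|+\|\tilde\xi-\xi\|\|\tilde p_2-p_2\|\big).\tag{S.5}$$
The same bound holds for the derivatives in $\beta$.

**Consistency.** The function $T$ and its $\beta$-derivatives are bounded, and are Lipschitz in the values of $\nu$ and in $\beta\in B$. Under the conditions of (i), the right side of (S.5) vanishes at $\nu^*$. Conditioning on the training folds and applying the law of large numbers, we find that $\mathbb P_nT(\phi;\beta,\hat\nu)$ and its derivative converge in probability to $\Psi_\phi$ and its derivative, uniformly on $B$.

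With $t=\beta^{\rm T}u$, the function $\mathbb P_nT(u;\beta,\hat\nu)-\bar u$ is the gradient of
$$\beta^{\rm T}\{\mathbb P_n(S_1u)-\bar u\}+\mathbb P_n\{Q_0(\hat\nu)(e^t-t)+Q_1(\hat\nu)(e^{-t}+t)\}.$$
This criterion and its Hessian converge uniformly on $B$. The limiting criterion has Hessian $J(\beta)$, which is positive definite, and is stationary at the interior point $\beta_0$. So with probability tending to one there is exactly one root in $B$, and it converges to $\beta_0$. Then $\hat\theta\to\Psi_m(\beta_0)=\theta$ in probability.

**Asymptotic linearity.** Conditionally on the training folds, Chebyshev's inequality and $\|\hat\nu-\nu\|=o_p(1)$ give
$$(\mathbb P_n-P)\{T(\phi;\beta_0,\hat\nu)-T(\phi;\beta_0,\nu)\}=o_p(n^{-1/2}).$$
By (S.5), the bias is also $o_p(n^{-1/2})$. Expanding (6) at $\beta_0$ yields
$$\hat\beta-\beta_0=-J(\beta_0)^{-1}\{\mathbb P_nT(u;\beta_0,\nu)-\bar u\}+o_p(n^{-1/2}),$$
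$$\hat\theta=\mathbb P_nT(m;\beta_0,\nu)+\nabla\Psi_m(\beta_0)^{\rm T}(\hat\beta-\beta_0)+o_p(n^{-1/2}).$$
Substitution gives the stated expansion.

**Efficiency.** Let $h$ be any bounded, mean-zero function of the observed data, and put $dP_t=(1+th)\,dP$. We first show that $P_t$ lies in the model for small $t$.

The assumptions make $r(x,1)-r(x,0)$, $p_1-p_2$ and $c$ bounded away from zero. Hence $r_t$ and $\nu_t$ are uniformly within $O(t)$ of $r$ and $\nu$. By the implicit function theorem, the equation $\Psi_{u,t}(\beta)=\bar u$ has a differentiable solution $\beta_t$ through $\beta_0$. Put
$$o_t(x,y)=\frac1{\kappa_t(x)\,\omega_y\{\beta_t^{\rm T}u(x)\}}.$$
Since $1/\omega_1-1/\omega_0=1$, we have $o_t(x,1)-o_t(x,0)=1/\kappa_t$. Thus $c_t=r_t-o_t$ is free of $y$, and it is positive for small $t$. The contrast of $o_t$ is $\beta_t^{\rm T}u$. The equation defining $\beta_t$ supplies both the normalization and the census moments. By Section S1.1, $P_t$ is generated by a law in the model. The tangent space is therefore the whole mean-zero $L_2$ space.

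Now apply (S.5) under $P_t$, with working value $\nu$:
$$E_tT(u;\beta_t,\nu)=\bar u+O(t^2),\qquad E_tT(m;\beta_t,\nu)=\theta_t+O(t^2).$$
Differentiating at $t=0$ gives
$$\dot\beta=-J(\beta_0)^{-1}E\{T(u;\beta_0,\nu)h\},\qquad \dot\theta=E\{T(m;\beta_0,\nu)h\}+\nabla\Psi_m(\beta_0)^{\rm T}\dot\beta=E(\varphi h).$$
So $\varphi$ is a gradient that lies in the tangent space, and it is the efficient influence function. ∎

## S3 Proof of Theorem 3

**Lower bound.** First let $\ell=2$ and $X\in\{-1,1\}$. For $0\le t\le1/4$, define
$$f_t(x)=\frac{1+tx}2,\qquad P(Y=1\mid x)=\frac12+\frac x4,$$
$$\pi_1(x,0)=\frac1{4(1+tx)},\qquad \pi_2(x,0)=\frac1{3+4tx},$$
and let the contrast be a constant $\gamma\in[0,1]$. Turnout equals $1/2+t/4$.

At $\gamma=0$, we have $g_1=g_2=f(y\mid x)/8$, which does not depend on $t$. Let $G(t,\gamma)$ be the vector of observed cell probabilities. It is smooth and positive on the compact parameter rectangle, and $\partial_tG(t,0)=0$. Hence
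$$|G(t,\gamma)-G(0,\gamma)|\le Ct\gamma.$$
The Kullback–Leibler divergence between the two samples of size $n$ is then at most $C'nt^2\gamma^2$.

Take $\gamma=\gamma_0$ and $t=a\min\{1,(\gamma_0\sqrt n)^{-1}\}$, with $a$ a small constant. Both laws lie in $\mathcal P(\gamma_0)$. By Pinsker's inequality, their total variation distance is at most $1/2$. Their turnouts differ by $t/4$, so Le Cam's two-point bound gives a risk of at least $t/16$.

For $\ell>2$, split one level of $X$ into $\ell-1$ equally likely levels, independently of everything else. This changes neither the divergence nor turnout.

**Upper bound without a census.** Let $\Delta$ be the largest error among the empirical cell probabilities, so that $E\Delta\le Cn^{-1/2}$. Clip the sample version of (4) to $[0,1]$, and set it to $1/2$ when it is undefined.

All cell probabilities are at least $\epsilon^3$, and
$$r(x,1)-r(x,0)=o(x,0)(e^\gamma-1)\ge\epsilon\gamma_0.$$
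So for a small constant $a$, the event $\Delta\le a\gamma_0$ implies $\hat\kappa>0$ and $|\log\hat\mu_y-\log\mu_y|\le C\Delta/\gamma_0$.

For any $\mu_0,\mu_1>0$ and $0<N\le1$, let $N_0$ and $N_1$ be the two terms on the left of (3) at its root. They are positive, and they satisfy $N_0+N_1=N$ and $z_1-z_0=1$, where $z_y=\mu_y/N_y$. Implicit differentiation gives
$$\Big(\frac{z_1}{N_1}+\frac{z_0}{N_0}\Big)dN_1=z_1\,d\log\mu_1-z_0\,d\log\mu_0+\frac{z_0}{N_0}\,dN.$$
Since $z_1>z_0>0$ and $N_1\le1$, each partial derivative of $N_1$ with respect to $(\log\mu_1,\log\mu_0,N)$ is at most one in absolute value. The estimation error on this event is therefore at most $C\Delta/\gamma_0$.

Off the event, the error is at most $1\le\Delta/(a\gamma_0)$. Taking expectations, and using the trivial bound of one, gives the stated rate.

**Upper bound with a census.** If $f(X)$ is known, then $N(x)=f(x)-\sum_yg_1(x,y)$ is a function of the cell probabilities. By (1), $N_1(x)=f(x,Y=1,R_1=0)$ is the unique root in $(0,N(x))$ of
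$$\frac{g_1(x,1)}{N_1}-\frac{g_1(x,0)}{N(x)-N_1}=r(x,1)-r(x,0).$$
The left side decreases from $+\infty$ to $-\infty$ and has a strictly negative derivative. The root is therefore a smooth function of the cell probabilities and $N(x)$ wherever these are positive. It is Lipschitz on a fixed compact neighborhood of their possible values, whatever $\gamma_0$ may be. The clipped plug-in estimator of $E(S_1Y)+\sum_xN_1(x)$ thus has error at most $C\Delta$, and risk $O(n^{-1/2})$. ∎
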